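# A Characterization of the Weak Limits of Stationary Inclusions in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the inclusion $-u\in N_K(Au+f)$ in a separable infinite-dimensional real Hilbert space. For a fixed bounded linear coercive operator $A$, not necessarily symmetric, we determine all pointwise weak limits of the solution map $f\mapsto u$ as the closed convex set $K$ varies. In the limit, the normal cone is replaced by a maximal monotone operator, and the operators that occur depend on $A$ only through one angle. We describe them by inequalities and by a representation formula that extends Rockafellar's theorem on cyclic monotonicity. They are all subdifferentials if and only if $A-A^*$ is compact. In that case, the limits of sequences correspond exactly to squares of nonnegative convex functions. We also determine the closure of the solution maps when $A$ is nonlinear and varies too, with a bounded ratio of its Lipschitz and monotonicity constants. Finally, we find all limits of a three-dimensional frictional contact problem for rigid–elastic materials with a fixed linear elasticity tensor and arbitrary bounded convex yield sets containing the origin.

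**Keywords:** stationary inclusion; weak convergence; maximal monotone operator; cyclic monotonicity; frictional contact; rigid–elastic material

**MSC:** 47J22; 47H05; 49J40; 74M10; 74Q15

## 1. Introduction

Convergence results for variational inequalities usually start from an assumption that forces the limit problem to have the same form as the approximating ones. An example is the stationary inclusion

$$-u\in N_K(Au+f),\tag{1}$$

where $K$ is a nonempty closed convex subset of a Hilbert space $X$, the operator $A$ is strongly monotone and Lipschitz continuous, and $f\in X$. Sofonea and Tarzia [1] found necessary and sufficient conditions for a sequence to converge to its solution. A similar criterion for elliptic variational inequalities appears in [2]. In both papers, the limit problem is given in advance.

If $K_n\to K$ in the sense of Mosco, the solutions converge strongly [1,3]. If we only know that the sets $K_n$ meet a fixed ball, the solutions still converge weakly along a subsequence, but the limit need not come from a problem of the form (1). This leads to the following question.

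**Problem 1.** *Find necessary and sufficient conditions for a map $S:X\to X$ to be a pointwise weak limit of solution maps of (1).*

For obstacles and perforated domains, the form of the limit problem is classical [4–6], and its description relies on order and capacity. For linear subspaces and $A=I$, the answer is Halmos's theorem that the weak closure of the orthogonal projections consists of the positive contractions [7]. For symmetric $A$, compactness of $\Gamma$-convergence shows that the limit minimizes a convex functional, but it does not say which functionals occur. For nonsymmetric $A$, there is no functional to start from. We know of no earlier solution of Problem 1 for general convex sets, even when $A=I$.

We solve Problem 1, in separable infinite-dimensional spaces, for every fixed bounded linear coercive operator $A$. We associate an angle $\vartheta\in[0,\pi/2)$ with $A$. The operators that replace $N_K$ in the closure are those that satisfy every nonnegative combination of normal cone inequalities that is also satisfied by the plane rotation of angle $\vartheta$. A quantitative version of this condition describes the limits of sequences.

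Several ingredients come from earlier work. The antiderivative in Theorem 2 is Rockafellar's [8], and the relation between rotations and cyclic monotonicity of finite order is due to Asplund [9]. Representations of general monotone operators by convex functions on a larger space appear in [10,11]. Weighted inequalities for monotone maps were studied in [12], and duality for Gram matrices is used for interpolation by normal cones in [13]. Lemma 3 is in the spirit of the essential numerical range [14]. The use of thin trusses to produce nonlocal energies goes back to Camar-Eddine and Seppecher [15]; see also [16]. In those two works the materials are linear and the moduli vary, whereas our elasticity tensor is fixed.

Section 2 collects preliminary material, and Section 3 contains the main result, Theorem 1. Section 4 treats subdifferential limits, projections, and the joint variation of $K$ and a nonlinear operator $A$. Section 5 is devoted to a contact problem, and Section 6 to its limit constitutive laws. Section 7 lists some remaining questions.

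## 2. Preliminaries

Everywhere below, $X$ is a separable infinite-dimensional real Hilbert space. We write $(\cdot,\cdot)$ for real inner products and $\rightharpoonup$ for weak convergence. A multivalued operator $B$ is identified with its graph $\{(\sigma,\xi):\xi\in B\sigma\}$. Sets of constraints are nonempty, closed and convex, and

$$\xi\in N_K(\sigma)\iff \sigma\in K,\quad(\xi,\sigma-v)\ge0\quad\forall\,v\in K.$$

We consider the following assumptions on $A:X\to X$, in which $m_A,L_A>0$:

$$(Au-Av,u-v)\ge m_A\|u-v\|^2,\qquad\|Au-Av\|\le L_A\|u-v\|\qquad\forall\,u,v\in X.\tag{2}$$

$$A\text{ is linear.}\tag{3}$$

We use the following standard facts [17].

- A monotone operator $B$ is maximal if and only if $I+B$ is onto. Its graph is then sequentially closed when one component converges weakly and the other strongly.
- The subdifferentials of proper convex lower semicontinuous (lsc) functions are exactly the maximal monotone operators that are cyclically monotone. They determine the function up to a constant.
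- If $B$ is maximal monotone and (2) holds, then $A+B$ is onto and its inverse is $1/m_A$-Lipschitz.

Consequently, for maximal monotone $B$, the inclusion

$$-u\in B(Au+f)\tag{4}$$

has a unique solution $u=S_B(f)$, and $S_B$ is $1/m_A$-Lipschitz. We write $S_K$ when $B=N_K$. With any map $S:X\to X$ we associate the set

$$G(S)=\{(AS(f)+f,\,-S(f)):f\in X\}.$$

Then $G(S_B)=B$. Moreover, uniqueness for (4) gives

$$G(S)\subset B,\quad B\text{ maximal monotone}\quad\Longrightarrow\quad S=S_B,\quad G(S)=B.\tag{5}$$

We give the maps $X\to X$ the topology of pointwise weak convergence, and write $S_n\rightharpoonup S$ for convergence in it. Since $S_K$ vanishes on $K$, the sequence $\{S_{K_n}\}$ has a convergent subsequence whenever the sets $K_n$ meet a fixed ball.

The next estimate is the one behind the criterion in [1].

**Lemma 1.** *Assume (2). If $Aw+f\in K$ and $(Aw+f-v,w)\le\eta$ for all $v\in K$, then $m_A\|w-S_K(f)\|^2\le\eta$.*

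**Proof.** Let $u=S_K(f)$. Then $(Aw-Au,w)\le\eta$ and $(Au-Aw,u)\le0$. Add these inequalities and use (2). □

Under assumptions (2) and (3), let $A_s$ and $A_a$ be the symmetric and skew parts of $A$, and put $T=A_s^{-1/2}A_aA_s^{-1/2}$.

**Definition 1.** *Let $t\ge0$ be such that $t^2$ is the largest point of the essential spectrum of $T^*T$. The essential angle of $A$ is $\vartheta_A=\arctan t$.*

Thus $\vartheta_A=0$ if and only if $A-A^*$ is compact. By the spectral theorem, there is an orthonormal sequence with $T^*Te_n-t^2e_n\to0$, and

$$y_n\rightharpoonup0\quad\Longrightarrow\quad\limsup\big(\|Ty_n\|^2-t^2\|y_n\|^2\big)\le0.\tag{6}$$

**Example 1.** *Let $A=I$, so that $S_K(f)=P_Kf-f$, where $P_K$ is the projection on $K$. Take an orthonormal basis $\{e_n\}$ and $K_n=\{v:(v,e_n)=(v,e_1)\}$. Then $P_{K_n}f\rightharpoonup f-\frac12(f,e_1)e_1$. The limit problem is (4) with $B\sigma=(\sigma,e_1)e_1$, which is not a normal cone.*

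## 3. A Criterion for Weak Limits

Fix $\vartheta\in[0,\pi/2)$. Let $H=\ell^2(\mathbb C)$, viewed as a real Hilbert space, and let $R$ denote multiplication by $e^{\mathrm i\vartheta}$, on $\mathbb C$ or on $H$. Given weights $\lambda_{ij}\ge0$ and families $x_i,y_i$ in a Hilbert space, with $0\le i,j\le N$, we put

$$\mathcal E_\lambda(x,y)=\sum_{i,j}\lambda_{ij}(x_i,y_i-y_j).$$

If $\xi_i\in N_K(\sigma_i)$, then $\mathcal E_\lambda(\xi,\sigma)\ge0$ for all weights. We call a pair $(\lambda,\kappa)$ with $\kappa\ge0$ *admissible* if

$$\mathcal E_\lambda(Rz,z)+\kappa|z_0|^2\ge0\qquad\forall\,z_0,\dots,z_N\in\mathbb C.\tag{7}$$

Summing over coordinates extends (7) to families in $H$. For $\kappa=0$, it is a sector condition: the numerical range of $z\mapsto(\sum_j\lambda_{ij}(z_i-z_j))_i$ lies in $\{|\arg\zeta|\le\pi/2-\vartheta\}$.

Suppose that $(\lambda,0)$ is admissible. Applying (7) to the real families $z_i+s$, for all $s\in\mathbb R$, we find that

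$$\sum_{i,j}\lambda_{ij}(z_i-z_j)=0\qquad\forall\,z\in\mathbb R^{N+1}.\tag{8}$$

Hence $\mathcal E_\lambda$ is unchanged when a constant vector is added to either family, and

$$\mathcal E_\lambda(x,y)+\mathcal E_\lambda(y,x)=\sum_{i,j}\lambda_{ij}(x_i-x_j,y_i-y_j).\tag{9}$$

**Definition 2.** *Let $G\subset X\times X$ be nonempty.*

*(a) $G$ is $\vartheta$-monotone if $\mathcal E_\lambda(\xi,\sigma)\ge0$ for all finite families $(\sigma_i,\xi_i)\in G$ and all admissible pairs $(\lambda,0)$.*

*(b) $G$ is $\vartheta$-normal if there are $p\in G$ and $c\ge0$ such that*

$$\mathcal E_\lambda(\xi,\sigma)+\kappa c\ge0$$

*for all finite families in $G$ with $(\sigma_0,\xi_0)=p$ and all admissible pairs $(\lambda,\kappa)$.*

*(c) $G$ is centered $\vartheta$-normal if (b) holds with $p=(0,0)$ and $c=0$.*

We can now answer Problem 1.

**Theorem 1.** *Assume (2) and (3), put $\vartheta=\vartheta_A$, and let $S:X\to X$.*

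*(a) $S$ belongs to the closure of the maps $S_K$ if and only if $G(S)$ is $\vartheta$-monotone.*

*(b) There is a sequence with $S_{K_n}\rightharpoonup S$ if and only if $G(S)$ is $\vartheta$-normal.*

*(c) There is such a sequence with $0\in K_n$ if and only if $G(S)$ is centered $\vartheta$-normal.*

*In each case, $B=G(S)$ is maximal monotone, $S=S_B$, and the approximating sets can be chosen to be polytopes.*

These operators also have an explicit form. For a maximal monotone operator $M$ on $X\times H$, define

$$[M]=\{(\sigma,\xi):\ (\xi,-R\tau)\in M(\sigma,\tau)\text{ for some }\tau\in H\}.$$

This operator is monotone, since $(\xi-\xi',\sigma-\sigma')\ge\cos\vartheta\,\|\tau-\tau'\|^2$. It is maximal, since $(y,0)\in(\sigma,R\tau)+M(\sigma,\tau)$ has a solution for every $y\in X$.

**Theorem 2.** *Let $\vartheta\in[0,\pi/2)$ and let $G\subset X\times X$ be nonempty.*

*(a) $G$ is $\vartheta$-monotone if and only if $G\subset[\partial\Phi]$ for a proper convex lsc function $\Phi$ on $X\times H$.*

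*(b) $G$ is $\vartheta$-normal if and only if $G\subset[N_C]$ for a nonempty closed convex set $C\subset X\times H$.*

*(c) $G$ is centered $\vartheta$-normal if and only if $(0,0)\in G\subset[N_C]$ for such a set with $(0,0)\in C$.*

For $\vartheta=0$, part (a) amounts to Rockafellar's theorem. For every $\vartheta$, it shows that a $\vartheta$-monotone set has a maximal monotone extension that is still $\vartheta$-monotone. The corresponding statement for $3$-cyclic monotonicity is false [18].

We begin the proofs with finite families. For pairs $(\sigma_i,\xi_i)$, $0\le i\le N$, put $b_{ij}=(\xi_i,\sigma_i-\sigma_j)$ and consider the system

$$\tau_i\in H,\qquad(R\tau_i,\tau_i-\tau_j)\le b_{ij}+\eta\qquad\forall\,i,j.\tag{10}$$

Adding two of its inequalities gives

$$\cos\vartheta\,\|\tau_i-\tau_0\|^2\le b_{i0}+b_{0i}+2\eta.\tag{11}$$

Complex linear isometries preserve the numbers $(R\tau_i,\tau_j)$. By the Gram–Schmidt process, we may therefore *normalize* any family so that $\tau_i\in\mathbb C^{i+1}\subset H$.

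**Lemma 2.** *(a) If $\sum\lambda_{ij}b_{ij}\ge0$ for all admissible $(\lambda,0)$, then (10) has a solution for every $\eta>0$.*

*(b) If $\sum\lambda_{ij}b_{ij}+\kappa c\ge0$ for all admissible $(\lambda,\kappa)$, then (10) has a solution with $\eta=0$ and $\|\tau_0\|^2\le c$.*

**Proof.** Let $\mathcal C$ be the set of pairs $(b,c)$, with $b$ a real matrix, for which (10) has a solution with $\eta=0$ and $\|\tau_0\|^2\le c$. Scaling shows that $\mathcal C$ is a cone. It is convex, because two solutions can be placed in the two factors of $H\times H\simeq H$. It is closed, by (11) and normalization.

The cone $\mathcal C$ contains the nonnegative orthant, so its dual cone consists exactly of the admissible pairs. The bipolar theorem gives (b). The projection of $\mathcal C$ on the first component has the dual cone $\{\lambda:(\lambda,0)\text{ is admissible}\}$. In case (a), the matrix $b$ therefore belongs to the closure of this projection. □

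**Proof of Theorem 2.** Let $(\sigma_i,\xi_i)\in[\partial\Phi]$, with associated vectors $\tau_i$. For admissible $(\lambda,0)$, the subgradient inequality and (8) give

$$\mathcal E_\lambda(\xi,\sigma)-\mathcal E_\lambda(R\tau,\tau)\ge\sum_{i,j}\lambda_{ij}\big(\Phi(\sigma_i,\tau_i)-\Phi(\sigma_j,\tau_j)\big)=0.$$

Hence $\mathcal E_\lambda(\xi,\sigma)\ge0$. For pairs in $[N_C]$ and admissible $(\lambda,\kappa)$, we have $\mathcal E_\lambda(\xi,\sigma)\ge\mathcal E_\lambda(R\tau,\tau)\ge-\kappa\|\tau_0\|^2$. If $(0,0)\in C$, we may take $\tau_0=0$ at the pair $(0,0)$. This proves the three "if" statements.

Conversely, let $\{(\sigma_i,\xi_i)\}_{i\ge0}$ be dense in $G$. Since $[M]$ is closed, it suffices to represent these pairs.

In cases (b) and (c), let the sequence start at $p$. For each $N$, take a normalized solution from Lemma 2(b). By (11) and a diagonal argument, we obtain vectors $\tau_i$ that satisfy (10) with $\eta=0$ for all $i,j\ge0$, and $\|\tau_0\|^2\le c$. Let $C$ be the closed convex hull of the points $(\sigma_i,\tau_i)$. Then (10) says that $(\xi_i,-R\tau_i)\in N_C(\sigma_i,\tau_i)$. In case (c), the point $(\sigma_0,\tau_0)$ is the origin.

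In case (a), take a solution of (10) with $\eta=1/N$. Put $\tau_i'=\tau_i-\tau_0$ and $a_i=(R\tau_0,\tau_i')$. Then

$$(R\tau_i',\tau_i'-\tau_j')+a_i-a_j\le b_{ij}+1/N.\tag{12}$$

For fixed $i$, the vectors $\tau_i'$ are bounded by (11), and $-b_{0i}-1\le a_i\le b_{i0}+1$. We normalize the $\tau_i'$ and pass to a diagonal limit. This gives (12) for all $i,j\ge0$, without the term $1/N$. Define

$$\Phi(\sigma,\tau)=\sup_i\big\{a_i+(\xi_i,\sigma-\sigma_i)-(R\tau_i',\tau-\tau_i')\big\}.$$

Then $\Phi(\sigma_j,\tau_j')=a_j$, and so $(\xi_j,-R\tau_j')\in\partial\Phi(\sigma_j,\tau_j')$. □

The next lemma explains why only the essential angle of $A$ matters.

**Lemma 3.** *Assume (2) and (3), and put $\vartheta=\vartheta_A$. For a real matrix $(g_{ij})_{0\le i,j\le N}$, the following statements are equivalent.*

*(i) There are sequences $v_i^n\rightharpoonup0$ in $X$ such that $(v_i^n,Av_j^n)\to g_{ij}$.*

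*(ii) There are $\tau_i\in H$ such that $g_{ij}=(R\tau_i,\tau_j)$.*

*If $\tau_0=0$ in (ii), one can take $v_0^n=0$ in (i).*

**Proof.** The substitution $y=A_s^{1/2}v$ reduces the proof to the case $A=I+T$.

Assume (i), and let $P$ and $Q$ be the symmetric and skew parts of $g$. Then $P$ is positive semidefinite, and (6) gives

$$|\alpha\cdot Q\beta|\le t\,(\alpha\cdot P\alpha)^{1/2}(\beta\cdot P\beta)^{1/2}\qquad\forall\,\alpha,\beta\in\mathbb R^{N+1}.$$

If $t>0$, the Hermitian matrix $(P-\mathrm iQ/t)/\cos\vartheta$ is therefore positive semidefinite. It is the complex Gram matrix of some vectors $\tau_i$, and then $(R\tau_i,\tau_j)=P_{ij}+Q_{ij}$. If $t=0$, then $Q=0$ and we use $P$ itself.

Assume (ii), with the $\tau_i$ normalized. There are weakly null sequences $e_n,e_n'$ such that

$$\|e_n\|,\|e_n'\|\to1,\qquad(e_n,e_n')=0,\qquad Te_n+te_n'\to0,\qquad Te_n'-te_n\to0.$$

Indeed, for $t>0$, take the sequence following Definition 1 and put $e_n'=-Te_n/t$. For $t=0$, the operator $T$ is compact, and the odd and even terms of any orthonormal sequence will do.

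For each $n$, choose indices $n<n_0<\dots<n_N$ such that inner products between vectors with different indices are at most $1/n$ in modulus. For $z\in\mathbb C^{N+1}$, put

$$U_nz=\sum_k\big(\operatorname{Re}z_k\,e_{n_k}+\operatorname{Im}z_k\,e'_{n_k}\big).$$

Then $U_nz\rightharpoonup0$, $(U_nz,U_nz')\to(z,z')$ and $TU_nz+tU_n(\mathrm iz)\to0$. Consequently,

$$(U_nz,AU_nz')\to((1+\mathrm it)z,z')=(Rz,z')/\cos\vartheta.$$

We take $v_i^n=\sqrt{\cos\vartheta}\,U_n\tau_i$. □

**Lemma 4.** *Assume (2) and (3), put $\vartheta=\vartheta_A$, and suppose that (10) holds with $\eta>0$. Let $f_i=\sigma_i+A\xi_i$. Then there are polytopes $K_n$ and sequences $v_i^n\rightharpoonup0$ such that, for large $n$,*

$$m_A\|S_{K_n}(f_i)+\xi_i+v_i^n\|^2\le2\eta,\qquad m_A\|v_i^n\|^2\le\|\tau_i\|^2+1.\tag{13}$$

*If $\sigma_0=0$ and $\tau_0=0$, one can take $0\in K_n$.*

**Proof.** Take $v_i^n$ from Lemma 3, with $g_{ij}=(R\tau_i,\tau_j)$. The second estimate follows from (2). Let $K_n$ be the convex hull of the points $\sigma_j^n=\sigma_j-Av_j^n$. For $w=-\xi_i-v_i^n$, we have $Aw+f_i=\sigma_i^n\in K_n$ and

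$$(\sigma_i^n-\sigma_j^n,w)\to-b_{ij}+(R\tau_i,\tau_i-\tau_j)\le\eta.$$

For large $n$, Lemma 1 applies with $2\eta$. In the last case of the statement, $\sigma_0^n=0$. □

**Proof of Theorem 1.** If $G(S)$ has one of the three properties, Theorem 2 and (5) show that it is maximal monotone and that $S=S_{G(S)}$. In particular, $S$ is Lipschitz. Given $f_i\in X$, we write $\xi_i=-S(f_i)$ and $\sigma_i=f_i-A\xi_i$. We define $\xi_i^n$ and $\sigma_i^n$ in the same way from $S_{K_n}$.

*(Step i) Necessity in (b) and (c).* Take $f_0=0$ and put $v_i^n=\xi_i^n-\xi_i$, so that $v_i^n\rightharpoonup0$. For any weights,

$$0\le\mathcal E_\lambda(\xi^n,\sigma^n)=\mathcal E_\lambda(\xi+v^n,\sigma-Av^n)=\mathcal E_\lambda(\xi,\sigma)-\mathcal E_\lambda(v^n,Av^n)+o(1).\tag{14}$$

We pass to a subsequence along which all the products $(v_i^n,Av_j^n)$ converge. Lemma 3 provides $\tau_i$ such that $\mathcal E_\lambda(\xi,\sigma)\ge\mathcal E_\lambda(R\tau,\tau)$ and

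$$\|\tau_0\|^2\le c:=\sup_n\,(v_0^n,Av_0^n)/\cos\vartheta.$$

The constant $c$ is finite and independent of $f_1,\dots,f_N$. By (7), $G(S)$ is $\vartheta$-normal. If $0\in K_n$, then $S_{K_n}(0)=0$, so $(\sigma_0,\xi_0)=(0,0)$ and $c=0$.

*(Step ii) Necessity in (a).* Fix $f_0,\dots,f_N$ and an orthonormal basis of $X$. Choose $K_n$ so that each coordinate of each $\xi_i^n-\xi_i$ tends to zero. These sequences need not be bounded. However, the differences

$$v_i^n=(\xi_i^n-\xi_i)-(\xi_0^n-\xi_0)$$

are bounded, because the maps $S_{K_n}$ are uniformly Lipschitz. Hence $v_i^n\rightharpoonup0$. For admissible $(\lambda,0)$, the form $\mathcal E_\lambda$ ignores constants, so (14) remains valid. Lemma 3 and (7) give $\mathcal E_\lambda(\xi,\sigma)\ge0$.

*(Step iii) Sufficiency in (a).* A basic neighborhood of $S$ involves finitely many points $f_i$ and finitely many test vectors. By Lemmas 2(a) and 4, with $\eta$ small and then $n$ large, it contains $S_{K_n}$.

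*(Step iv) Sufficiency in (b) and (c).* Let $\{f_i\}$ be dense in $X$, with $(\sigma_0,\xi_0)=p$. For each $N$, apply Lemma 2(b) to the first $N+1$ pairs, and then Lemma 4 with $\eta=1/N$. Taking $n$ large, we obtain a polytope $K^N$ and vectors $v_i^N$ that satisfy (13) and $|(v_i^N,f_k)|\le1/N$ for $i,k\le N$.

For fixed $i$, these vectors are bounded, by (11) and (13). Thus $v_i^N\rightharpoonup0$ and $S_{K^N}(f_i)\rightharpoonup S(f_i)$. The common Lipschitz bound extends this convergence to every $f\in X$. In case (c), Lemma 4 also gives $0\in K^N$. □

## 4. Some Applications

(a) *We first decide when the limit is governed by a convex potential.* Recall that $B$ is $k$-cyclically monotone if $\sum_{i\in\mathbb Z/k\mathbb Z}(\xi_i,\sigma_i-\sigma_{i+1})\ge0$ whenever $(\sigma_i,\xi_i)\in B$. We call a maximal monotone operator $B$ a *limit operator* if $S_{K_n}\rightharpoonup S_B$ for some sequence $\{K_n\}$.

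**Theorem 3.** *Assume (2) and (3).*

*(i) For $k\ge2$, all limit operators are $k$-cyclically monotone if and only if $\vartheta_A\le\pi/k$. They are all subdifferentials if and only if $A-A^*$ is compact.*

*(ii) Suppose that $A-A^*$ is compact. Then the closure of the maps $S_K$ consists of all $S_{\partial\psi}$ with $\psi$ proper, convex and lsc. The limit operators are exactly*

$$B=\partial\big(\tfrac12\varphi^2\big),\qquad\varphi:X\to[0,\infty]\text{ proper, convex and lsc.}$$

*Those obtained with $0\in K_n$ are the ones for which one can take $\varphi(0)=0$.*

**Proof.** (i) For the weights of a cycle of length $k$, the matrix $z\mapsto(z_i-z_{i+1})_i$ is normal, with eigenvalues $1-e^{2\pi\mathrm il/k}$. Their largest argument is $\pi/2-\pi/k$. These weights, with $\kappa=0$, are therefore admissible exactly when $\vartheta_A\le\pi/k$. In that case, Theorem 1(a) gives $k$-cyclic monotonicity.

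Otherwise, identify $X$ with $H$ and take $B=R$. By (7), this operator is centered $\vartheta_A$-normal, so it is a limit operator. It is not $k$-cyclically monotone. The second assertion follows by considering all $k$.

(ii) Here $\vartheta_A=0$ and $R=I$. All cycles are admissible, so a $0$-monotone operator is cyclically monotone. Conversely, subdifferentials are $0$-monotone by (8). This proves the first assertion.

Given $C\subset X\times H$ as in Theorem 2, put $\varphi(\sigma)=\inf\{\|\tau\|:(\sigma,\tau)\in C\}$. This function is proper and convex, and it is lsc by weak compactness. If $(\xi,-\tau)\in N_C(\sigma,\tau)$, then

$$\tfrac12\|\tau'\|^2\ge\tfrac12\|\tau\|^2+(\xi,\sigma'-\sigma)\qquad\forall\,(\sigma',\tau')\in C.$$

Hence $[N_C]\subset\partial(\frac12\varphi^2)$, with equality by maximality. Every $\varphi$ in the statement arises from $C=\{(\sigma,se):s\ge\varphi(\sigma)\}$, where $e\in H$ is a unit vector. Finally, $\varphi(0)=0$ if and only if $(0,0)\in C$. We conclude by Theorems 1 and 2. □

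(b) *We next obtain a nonlinear version of Halmos's theorem.* It is the case $A=I$ of Theorem 3(ii).

**Corollary 1.** *The pointwise weak closure of the projections on closed convex subsets of $X$ is the set of all proximal maps $(I+\partial\psi)^{-1}$. Such a map is the limit of a sequence of projections if and only if $\psi+c$ is nonnegative and has a convex square root for some $c\in\mathbb R$.*

For instance, the proximal map of $\psi=\|\cdot\|$ belongs to the closure but is not the limit of a sequence. Parts (a) and (b) of Theorem 1 therefore describe different sets.

(c) *We finally let the operator be nonlinear and vary together with $K$.* Dependence on all the data is one of the directions proposed in [1]. For $\vartheta\in[0,\pi/2)$, let $\mathcal S_\vartheta$ be the set of solution maps of (1), for all $K$ and all operators that satisfy (2) with $m_A/L_A\ge\cos\vartheta$. Only this ratio is restricted.

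**Theorem 4.** *A map $S:X\to X$ belongs to the pointwise weak closure of $\mathcal S_\vartheta$ if and only if $\{(f,-S(f)):f\in X\}$ is $\vartheta$-monotone.*

**Proof.** Let $(\lambda,0)$ be admissible, and split $\mathcal E=\mathcal E_\lambda$ into its symmetric and skew parts $\mathcal E^s$ and $\mathcal E^a$. Taking $z=x+\mathrm iy$ in (7) and summing over coordinates, we obtain, for families in $X$,

$$\cos\vartheta\,\big(\mathcal E(x,x)+\mathcal E(y,y)\big)+2\sin\vartheta\,\mathcal E^a(x,y)\ge0.\tag{15}$$

Let $u_i$ solve (1) with data $f_i$, and put $y_i=Au_i-m_Au_i$. By (2),

$$(u_i-u_j,y_i-y_j)\ge0,\qquad\|y_i-y_j\|\le m_A\tan\vartheta\,\|u_i-u_j\|.$$

Thus (9) gives $\mathcal E^s(u,y)\ge0$ and $\mathcal E(y,y)\le m_A^2\tan^2\vartheta\,\mathcal E(u,u)$. If $\vartheta>0$, inequality (15) with $x=m_A\tan\vartheta\,u$ yields $m_A\mathcal E(u,u)+\mathcal E^a(u,y)\ge0$. The same holds if $\vartheta=0$, since the family $y$ is then constant. Hence $\mathcal E(u,Au)\ge0$, and

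$$\mathcal E(-u,f)=\mathcal E(-u,Au+f)+\mathcal E(u,Au)\ge0.$$

The left-hand side is linear in $u$, so this inequality passes to the closure.

Conversely, fix distinct points $f_0,\dots,f_N$ and $\delta>0$. Identify $X$ with $H$ and take $A=\epsilon R$, for which $m_A/L_A=\cos\vartheta$ and $\vartheta_A=\vartheta$. Put $\xi_i=-S(f_i)+\delta f_i$ and $\sigma_i=f_i-A\xi_i$. For admissible $(\lambda,0)$,

$$\mathcal E_\lambda(\xi,\sigma)\ge\delta\,\mathcal E_\lambda(f,f)-\epsilon\,\mathcal E_\lambda(\xi,R\xi)\ge(\delta c_1-\epsilon c_2)\sum_{i\ne j}\lambda_{ij},$$

where $c_1,c_2>0$ do not depend on $\lambda$ or $\epsilon$. For small $\epsilon$, Lemmas 2(a) and 4 provide sets $K$ for which the vectors $S_K(f_i)$ are arbitrarily close, in the weak topology, to $S(f_i)-\delta f_i$. Since $\delta$ is arbitrary, the proof is complete. □

## 5. An Example in Contact Mechanics

The polytopes of Lemma 4 have no mechanical meaning. We now show that, in three dimensions, pointwise constraints already produce the whole class of Theorem 1(c).

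Let $\Omega\subset\mathbb R^3$ be a bounded Lipschitz domain. Its boundary is divided into measurable parts $\Gamma_1,\Gamma_2,\Gamma_3$, with $\Gamma_1$ of positive measure. Let $\mathbb S^3$ be the space of symmetric tensors. We fix a friction bound $g\ge0$ and a bounded measurable field $\mathcal A(x)$ of uniformly positive definite linear maps of $\mathbb S^3$, not necessarily symmetric.

A *yield field* is a uniformly bounded family of closed convex sets $\mathcal K(x)\subset\mathbb S^3$ containing $0$, whose support functions $h(x,\cdot)$ are measurable in $x$. The bound may depend on the field. We combine the rigid–elastic law and the contact conditions considered in [1].

**Problem 2.** *Find a displacement field $u$ and a stress field $\sigma$ such that*

$$\varepsilon(u)\in N_{\mathcal K(x)}\big(\sigma-\mathcal A\varepsilon(u)\big),\qquad\operatorname{Div}\sigma+f_0=0\qquad\text{in }\Omega,$$

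$$u=0\ \text{ on }\Gamma_1,\qquad\sigma\nu=f_2\ \text{ on }\Gamma_2,$$

$$u_\nu=0,\qquad|\sigma_\tau|\le g,\qquad\sigma_\tau\cdot u_\tau=-g|u_\tau|\qquad\text{on }\Gamma_3.$$

Here $\varepsilon(u)$ is the linearized strain, and the subscripts $\nu,\tau$ denote normal and tangential parts. We use the space

$$V=\{v\in H^1(\Omega)^3:\ v=0\text{ on }\Gamma_1,\ v_\nu=0\text{ on }\Gamma_3\},\qquad(u,v)=\int_\Omega\varepsilon(u)\cdot\varepsilon(v)\,dx,$$

and we put

$$(Au,v)=\int_\Omega\mathcal A\varepsilon(u)\cdot\varepsilon(v)\,dx,\qquad J_{\mathcal K}(v)=\int_\Omega h(x,\varepsilon(v))\,dx,\qquad j(v)=g\int_{\Gamma_3}|v_\tau|\,da.$$

With $f\in V$ representing the loads, the weak formulation is

$$f\in Au+\partial J_{\mathcal K}(u)+\partial j(u).$$

It has a unique solution $u=\mathcal U_{\mathcal K}(f)$ for every $f\in V$.

**Theorem 5.** *Let $\vartheta$ be the essential angle of $A$ on $V$. Every sequence $\{\mathcal U_{\mathcal K_n}\}$ has a pointwise weakly convergent subsequence. A map $\mathcal U:V\to V$ is the limit of such a sequence if and only if there is a maximal monotone, centered $\vartheta$-normal operator $B$ on $V$ such that $u=\mathcal U(f)$ satisfies*

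$$f\in Au+B^{-1}u+\partial j(u)\qquad\forall\,f\in V.\tag{16}$$

We first reduce the proof to a density statement. An lsc sublinear functional $J:V\to[0,\infty]$ with $J(0)=0$ is the support function of a closed convex set $C\ni0$. We write $S^J=S_C$. Then $f\in Au+\partial J(u)$ means that $u=-S^J(f)$. Let $\mathcal J$ be the set of those $J$ for which $S^J$ is a pointwise strong limit of maps $S^{J_{\mathcal K}}$.

Recall that $J_n\to J$ in the sense of Mosco if two conditions hold: $\liminf J_n(v_n)\ge J(v)$ whenever $v_n\rightharpoonup v$, and each $v$ is a strong limit of vectors $v_n$ with $J_n(v_n)\to J(v)$. This convergence implies $S^{J_n}(f)\to S^J(f)$ for every $f$ [3]. Since $V$ is separable and the solution maps are uniformly Lipschitz, a diagonal argument shows that $\mathcal J$ is closed under Mosco limits. We shall prove that it contains the support function of every polytope containing $0$.

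Let $D_0,\dots,D_M$ be open balls with disjoint closures contained in $\Omega$. Let $D$ be their union, and put $\Omega'=\Omega\setminus\overline D$, which is connected. Denote by $\mathcal R$ the space of infinitesimal rigid motions, and let $z=(r_0,\dots,r_M)\in\mathcal R^{M+1}$.

A *linkage* is a finite list of nodes. Each node has a position $x$ and a displacement $d(z)\in\mathbb R^3$, and is of one of two kinds.

- An *anchor* lies in some $D_i$ and has displacement $r_i(x)$.
- A *free node* lies in $\Omega'$ and is joined to three earlier nodes $(x_l,d_l)$ by segments, called *links*, with independent directions. Its displacement is determined by $(d-d_l)\cdot(x-x_l)=0$ for $l=1,2,3$.

A link must lie in $\Omega'$, or in $\Omega'\cup\overline{D_i}$ if it starts at an anchor in $D_i$. Different nodes may share a position, so linkages can be concatenated. A *test bar* is an additional segment in $\Omega'$ between free nodes $(x,d)$ and $(x',d')$. Its *elongation* is the linear form $(d'-d)\cdot(x'-x)/|x'-x|$.

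**Lemma 5.** *Every linear form on $\mathcal R^{M+1}$ that vanishes when $r_0=\dots=r_M$ is a multiple of the elongation of a test bar. The two ends of this bar are not joined by a link.*

**Proof.** Adding the same rigid motion to all the $r_i$ changes no elongation. We therefore work on $Z=\{z:r_0=0\}$. Call a linear map $s:Z\to\mathcal R$ *available* if, for every $x\in\Omega'$, some linkage has a node at $x$ with displacement $s(z)(x)$. We make three observations.

*(α) It suffices to have such nodes at all points of a nonempty open set.* Suppose that a ball in $\Omega'$ meets this set. Each point of the ball can be joined, in independent directions, to three points of the intersection. Rigid motions stretch no segment, so the new node has the required displacement. The claim follows by connectedness. Starting from anchors, we see that each $r_i$ is available, and in particular so is $0=r_0$.

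*(β) Let $s_1,s_2,s_3$ be available and let $e_1,e_2,e_3$ be a basis of $\mathbb R^3$. At any $x\in\Omega'$ there is a node with $d(z)\cdot e_l=s_l(z)(x)\cdot e_l$.* Indeed, join $x$ to nodes at $x+\rho e_l$ that carry $s_l$, with $\rho>0$ small.

*(γ) Let $(x,d)$ be a free node, let $a\cdot e=1$, and put $\mu=d\cdot e$. Then the translation $z\mapsto\mu(z)a$ is available.* Join $y=x+\rho e$ to $x$ and to two nearby nodes of zero displacement, in directions spanning $a^\perp$. Its displacement is $\mu a$. Every nearby point $y'$ with $(y'-y)\cdot a\ne0$ can be joined in the same way to $y$, and also has displacement $\mu a$. Now apply (α).

Let $\mathcal L$ be the set of linear forms $\mu$ on $Z$ such that $\mu a$ is available for some $a\ne0$. It is closed under scalar multiplication. By (γ), it contains the forms $r_i(x)\cdot e$ with $x\in\Omega'$, and these span the dual of $Z$.

If $\mu_1a_1$ and $\mu_2a_2$ are available, choose independent vectors $e_1,e_2$ with $a_l\cdot e_l=1$. By (β), with $s_3=0$, some node satisfies $d\cdot(e_1+e_2)=\mu_1+\mu_2$. By (γ), this sum belongs to $\mathcal L$. Thus $\mathcal L$ contains every linear form.

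Finally, use separate linkages to obtain nodes $(x,\mu a)$ and $(x+\rho a,0)$. The test bar between them has elongation $-|a|\mu$. □

**Lemma 6.** *For all $\ell_1,\dots,\ell_q\in V^*$, the functional $\max(0,\ell_1,\dots,\ell_q)$ belongs to $\mathcal J$.*

**Proof.** Let $V_D$ be the space of fields $v\in V$ that are rigid on each $D_i$, and let $z(v)$ be the list of these rigid motions. Denote by $I_D$ the indicator function of $V_D$. For every yield field, $I_D+J_{\mathcal K}$ belongs to $\mathcal J$, because it is the increasing limit, and hence the Mosco limit, of $J_{\mathcal K}(v)+n\int_D|\varepsilon(v)|\,dx$.

*(Step i) If $\mu_1,\dots,\mu_q$ are forms as in Lemma 5, then*

$$J(v)=I_D(v)+\sum_k\mu_k(z(v))^+\tag{17}$$

*belongs to $\mathcal J$.*

Concatenate the linkages of Lemma 5, so that $\mu_k$ is $c_k$ times the elongation of the $k$-th test bar. The conditions defining a linkage are open, and the elongations depend continuously on the positions of the nodes. A small change of the forms $\mu_k$ is small in the sense of Mosco. We may therefore assume that no four nodes are coplanar. The bars, that is, the links and test bars, then meet only at common ends. Let $\Sigma$ be their union.

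Parametrize a bar $b$ by $x_b+se_b$, with $|e_b|=1$ and $0\le s\le l_b$. Write $\langle\cdot\rangle_{x,\rho}$ for the mean over the ball of center $x$ and radius $\rho$. For small $\rho$, define

$$J_\rho(v)=I_D(v)+\sum_b\int_0^{l_b}\big\langle\gamma_b(\varepsilon(v)e_b\cdot e_b)\big\rangle_{x_b+se_b,\rho}\,ds,$$

where $\gamma_b(s)=\rho^{-1/2}|s|$ for a link and $\gamma_b(s)=(c_ks)^+$ for the $k$-th test bar. By Fubini's theorem, the sum has the form $J_{\mathcal K}$, so $J_\rho\in\mathcal J$. We show that $J_\rho\to J$ in the sense of Mosco as $\rho\to0$.

Let $v_\rho\rightharpoonup v$ with $J_\rho(v_\rho)$ bounded. Then $v\in V_D$ and $z(v_\rho)\to z(v)$. For each bar,

$$\big(\langle v_\rho\rangle_{x_b+l_be_b,\rho}-\langle v_\rho\rangle_{x_b,\rho}\big)\cdot e_b=\int_0^{l_b}\langle\varepsilon(v_\rho)e_b\cdot e_b\rangle_{x_b+se_b,\rho}\,ds.\tag{18}$$

For links, this quantity is $O(\rho^{1/2})$. At each anchor, the mean of $v_\rho$ converges to the displacement $d(z(v))$ of that anchor. By induction along the linkage, the same holds at every node. Jensen's inequality and (18), applied to the test bars, give $\liminf J_\rho(v_\rho)\ge J(v)$.

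For the upper bound, let $v\in V_D$ and $z=z(v)$. We construct a smooth field $w$ near $\Sigma\cup\overline D$. Put $w=r_i$ near $\overline{D_i}$, and let $w$ be the constant $d(z)$ near each free node. The remaining parts of the bars have disjoint neighborhoods. In each of them, interpolate between the two rigid motions at the ends, using a smooth monotone function of the axial coordinate. A rigid motion has a constant axial component along any line. Hence $w\cdot e_b$ is constant along each link and monotone along each test bar.

Suppose that $v'\in V$ equals $v$ on $D$ and $w$ near $\Sigma$. Near a link, $\varepsilon(w)e_b\cdot e_b=O(\rho)$, so the links contribute $O(\rho^{1/2})$ to $J_\rho(v')$. By monotonicity, the contribution of the $k$-th test bar tends to $\mu_k(z)^+$. Thus $J_\rho(v')\to J(v)$.

It remains to find such fields $v'$ arbitrarily close to $v$. Segments have zero $H^1$-capacity in $\mathbb R^3$. So there are Lipschitz functions $0\le\chi_n\le1$, equal to $1$ near $\Sigma$, with $\chi_n\to0$ in $H^1$. Put $y=\zeta(w-v)$, where $\zeta\in C_c^\infty(\Omega)$ equals $1$ near $\Sigma$ and is supported where $w$ is defined. Let $y_m$ be the componentwise truncation of $y$ at height $m$. The fields

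$$v'=v+(y-y_m)+\chi_ny_m$$

have the required properties, and they tend to $v$ as $n\to\infty$ and then $m\to\infty$. A diagonal choice completes this step.

*(Step ii) Every finite sum $\sum_k\ell_k^+$, with $\ell_k\in V^*$, belongs to $\mathcal J$.*

By density, we may assume that $\ell_k(v)=\int_\Omega F_k\cdot v\,dx$, where $F_k$ is the divergence of a field in $C_c^\infty(\Omega;\mathbb S^3)$. In particular, $F_k$ is orthogonal to $\mathcal R$.

Let $0<\delta<1/4$, and take a cubic grid of size $\rho$. Let $D$ consist of the balls of radius $\delta\rho$ at the centers of the cubes contained in $\Omega$. Put

$$F_k^D=\frac{3}{4\pi\delta^3}\,1_D\,(F_k-\Pi_DF_k),$$

where $\Pi_D$ is the $L^2(D)$-projection on $\mathcal R$. For fixed $\delta$ and $\rho\to0$, the factor $3\cdot1_D/(4\pi\delta^3)$ tends to $1$ weakly-$*$ in $L^\infty$, and $\Pi_DF_k\to0$. Hence $F_k^D\rightharpoonup F_k$ in $L^2$. By compactness, the associated forms $\ell_k^D$ converge to $\ell_k$ in $V^*$. We choose $\delta_n,\rho_n\to0$ so that this convergence still holds.

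On $V_D$, each $\ell_k^D$ is a linear form of $z(v)$ to which Lemma 5 applies. By Step i, $I_D+\sum_k(\ell_k^D)^+\in\mathcal J$. These functionals converge to $\sum_k\ell_k^+$ in the sense of Mosco, provided that each $v\in V$ is a strong limit of fields in $V_D$.

To check this, let $2D_i$ be the doubled balls and let $\bar v_i$ be the mean of $v$ on $2D_i$. Take scaled cutoffs $\zeta_i$, equal to $1$ on $D_i$ and supported in $2D_i$. The field $v+\sum_i\zeta_i(\bar v_i-v)$ belongs to $V_D$. By Poincaré's inequality, its distance to $v$ is at most $C\|\nabla v\|_{L^2(\bigcup2D_i)}$, which tends to zero with $\delta$.

*(Step iii) End of the proof.* We use the identity

$$\max(0,\ell_1,\dots,\ell_q)=\min_{s\in\mathbb R}\Big\{s^++\sum_k(\ell_k-s)^+\Big\}.$$

Let $\{e_n\}$ be orthonormal in $V$, and define $J_n(v)$ by putting $s=n(e_n,v)$ in the braces. By Step ii, $J_n\in\mathcal J$. The lower bound in Mosco convergence holds because $J_n\ge\max(0,\ell_1,\dots,\ell_q)$. For the upper bound, let $s$ be a minimizer for $v$, and take $v_n=v+(s/n-(e_n,v))e_n$. □

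**Proof of Theorem 5.** We first note that $S^{J_{\mathcal K_n}}\rightharpoonup S_B$ implies that $u_n=\mathcal U_{\mathcal K_n}(f)$ converges weakly to a solution of (16). Indeed,

$$u_n=-S^{J_{\mathcal K_n}}(f-\zeta_n),\qquad\zeta_n\in\partial j(u_n)\subset\partial j(0).$$

The set $\partial j(0)$ is compact in $V$, since the trace map into $L^2(\partial\Omega)^3$ is compact. Along a subsequence, $\zeta_n\to\zeta$. Then $u_n\rightharpoonup u=-S_B(f-\zeta)$ and $\zeta\in\partial j(u)$, which is (16). That inclusion has at most one solution, so the whole sequence converges.

Now take any sequence of yield fields. The maps $S^{J_{\mathcal K_n}}$ come from sets containing $0$. A subsequence therefore converges, and by Theorem 1(c) its limit is $S_B$ with $B$ maximal monotone and centered $\vartheta$-normal. This proves compactness and necessity.

Conversely, given such a $B$, Theorem 1(c) provides polytopes $C_n\ni0$ with $S_{C_n}\rightharpoonup S_B$. Let $\{f_i\}$ be dense in $V$. By Lemma 6, there are yield fields such that $\|S^{J_{\mathcal K_n}}(f_i)-S_{C_n}(f_i)\|\le1/n$ for $i\le n$. Hence $S^{J_{\mathcal K_n}}\rightharpoonup S_B$, and the first paragraph concludes the proof. □

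## 6. An Application in Solid Mechanics

When the elasticity tensor is symmetric, the condition in Theorem 5 can be checked along rays. Consider the inequality

$$u\in V,\qquad(Au,v-u)+\Psi(v)-\Psi(u)+j(v)-j(u)\ge(f,v-u)\qquad\forall\,v\in V,\tag{19}$$

where $\Psi:V\to[0,\infty]$ is convex and lsc, with $\Psi(0)=0$. Its solution map determines $\partial(\Psi+j)$, and hence $\Psi$.

**Theorem 6.** *In the setting of Section 5, assume that $\mathcal A(x)$ is symmetric. Then the limits of sequences $\{\mathcal U_{\mathcal K_n}\}$ are exactly the solution maps of those inequalities (19) for which, for every $v\in V$, the function*

$$s\longmapsto\Psi(sv)/s\tag{20}$$

*is either finite and concave on $(0,\infty)$ or identically $+\infty$.*

**Proof.** By Theorems 3(ii) and 5, the limits correspond to the convex conjugates $\Psi=(\frac12\varphi^2)^*$, where $\varphi\ge0$ is convex and lsc, with $\varphi(0)=0$. Such a $\Psi$ is nonnegative, vanishes at $0$, and satisfies

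$$\frac{\Psi(sv)}s=\sup\Big\{(\sigma,v)-\frac{r^2}{2s}:\ \varphi(\sigma)\le r\Big\}.$$

The expression in braces is jointly concave in $(\sigma,r,s)$, and the constraint is convex. The supremum is therefore concave in $s$. If it is infinite at one point of $(0,\infty)$, concavity makes it infinite everywhere.

Conversely, assume the condition on (20). When finite, this function is nonnegative, nondecreasing and concave. It is thus the infimum of its majorants $k+as/2$ with $k\ge0$ and $a>0$. Taking the supremum over all such triples $(v,k,a)$, we find that

$$\Psi^*(\sigma)=\sup_{(v,k,a)}\ \sup_{s\ge0}\Big\{s(\sigma,v)-ks-\frac{as^2}2\Big\}=\frac12\sup_{(v,k,a)}\left(\frac{((\sigma,v)-k)^+}{\sqrt a}\right)^2.$$

Hence $\varphi=\sqrt{2\Psi^*}$ is convex and lsc, and $\varphi(0)=0$. □

Theorem 6 has the following mechanical consequences, all obtained without changing the elasticity tensor.

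- The law $\sigma\in\mathcal A\varepsilon+\partial W(\varepsilon)$ is a limit of rigid–elastic laws whenever $W\ge0$ is finite and convex, $W(0)=0$, and $W(s\varepsilon)/s$ is concave in $s$.
- For $q\ge1$, the power law $W(\varepsilon)=|\varepsilon|^q$ is such a limit if and only if $q\le2$.
- The limit may be nonlocal. For example, the square of any continuous seminorm on $V$ occurs as $\Psi$.

## 7. Conclusions

For a fixed bounded linear coercive operator, we have described all pointwise weak limits of the inclusion (1), both by inequalities and by a representation formula. The answer depends on the operator only through its essential angle. The same inequalities describe the closure when a nonlinear operator varies with a bounded ratio $L_A/m_A$. The centered class is attained by three-dimensional rigid–elastic bodies with a fixed elasticity tensor.

Three cases are not covered. We have not characterized the limits for one fixed nonlinear operator. The proof of Theorem 5 uses the fact that segments have zero capacity, so it does not apply in the plane. It also uses anisotropic yield sets with no common bound, and it does not determine the limits obtained from von Mises sets alone.
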